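# Approximately Separable Games: the Worst-Case Instability of the Minimal Hypergraph Is $3^{n-o(n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Arditti, Como, and Fagnani proved that a function or a game that is separable with respect to several hypergraphs is separable with respect to their intersection, and hence has a unique minimal hypergraph. We determine how this property degrades under uniform approximation. If a function of $n$ finite-valued variables is within $\varepsilon$ of being separable on each of several hypergraphs, then it is within $K_n\varepsilon$ of being separable on their intersection. We prove that, for all large $n$, the best constant satisfies
$$3^n e^{-3\sqrt{n\ln n}}\le K_n\le 8\cdot 3^n\,2^{-\sqrt n/12}.$$
The same bounds hold for finite games with $n+1$ players, with distances measured by the maximum pairwise difference, and the factor $3^{n-o(n)}$ occurs already for potential games. The lower bound uses large action sets. When each variable takes at most $q$ values, the exponential rate for functions is smaller than $3$, and it tends to $3$ as $q$ grows. For only two hypergraphs we prove a lower bound of order $2^n/n^{5/2}$.

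## 1 Introduction

Games with many players are usually described through the pattern of their interactions. In a graphical game [1], each utility depends on one neighborhood of a graph. If the game also has a potential, this is a sum of terms indexed by cliques [2]. The theory of separable games of Arditti, Como, and Fagnani [3] gives a finer description, in which a hypergraph records the groups of players that enter each additive term of a utility. Its first main theorem says that this description is canonical: among all hypergraphs on which a game is separable, one lies below all the others. The theorem rests on an intersection lemma [3, Lemma 1], according to which a function separable on two hypergraphs is separable on their intersection.

These statements are exact, whereas utilities are often known or implemented only up to a tolerance $\varepsilon$. One would then like to keep the interactions that every $\varepsilon$-accurate model needs and discard the rest. Let $d_{\mathcal H}(f)$ be the uniform distance of a function $f$ of $n$ variables from the functions separable on a hypergraph $\mathcal H$. The accuracy of the reduced model is governed by the best constant in
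$$d_{\mathcal H_1\sqcap\dots\sqcap\mathcal H_r}(f)\le K_n\max_{1\le j\le r}d_{\mathcal H_j}(f),\tag{1}$$
where $r$, the hypergraphs, and the finite ranges of the variables are arbitrary. If errors simply added up, the loss would be at most $r$, and also at most $2^n$, the number of interactions that can be discarded. We show that both expectations fail by an exponential factor.

Our first result is a construction, Theorem 1 and Corollary 1. For large $n$, it gives a function with values in $[-1,1]$ and at most $\sqrt n$ hypergraphs, each of which represents the function with error $3^{-n+o(n)}$. On their intersection, no separable function approximates it better than zero does. The variables in this example have ranges of doubly exponential size.

Our second result, Theorem 2, shows that the construction is close to the worst possible, even in the second-order term. Together the two results give
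$$\ln K_n=n\ln 3-n^{1/2+o(1)}.$$
Proposition 1 shows that bounded ranges suffice for every exponential rate below $3$, but not for $3$ itself. Theorem 3 treats the case $r=2$ of the original lemma and gives a lower bound of order $2^n/n^{5/2}$. We do not determine the exact rate in that case.

Finally, Theorem 4 carries the bounds on $K_n$ over to finite games with $n+1$ players, with the maximum pairwise difference of [4] as the distance. The instability occurs among potential games, and it affects best responses as well as payoffs.

The closest earlier results, besides [3], concern anchored and ANOVA decompositions. Kuo, Sloan, Wasilkowski, and Woźniakowski [5] proved that these decompositions introduce no unnecessary terms, which is another form of exact minimality. Truncation errors in weighted function spaces are studied in [6], and individual terms are bounded by mixed derivatives in [7]. A term-by-term estimate of this kind gives $K_n\le 3^n$. It does not say whether a better choice of approximant, possibly nonlinear in $f$, avoids the loss, and we know of no earlier exponential lower bound for (1). An analogous question in Hamming distance is the robustness of tensor product codes [8, 9].

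Several of our tools are borrowed. The code in Lemma 2 is the secret sharing scheme of Ito, Saito, and Nishizeki [10]; see [11] for the link between secret sharing and uniform approximation. The intersection in Theorem 1 is a join of skeleta of simplices, a family that Adamaszek [12, Example 6.7] used, with other parameters, to obtain large Betti numbers. The upper bound combines an inequality of Talagrand [13] with Håstad's switching lemma [14], which we use much as in his work on parity.

The paper is organized as follows. Section 2 fixes the notation. Section 3 defines approximate minimal hypergraphs and presents the construction. Section 4 proves the upper bound and discusses bounded action sets. Section 5 deals with two hypergraphs and Section 6 with games. Section 7 lists what is left undecided.

## 2 Technical background

Throughout, $\mathcal V$ is a finite set, each $i$ in $\mathcal V$ has a finite nonempty action set $\mathcal A_i$, and $\mathcal X=\prod_i\mathcal A_i$ is the set of profiles. We follow the terminology of [3], except that hyperlinks and head sets may be empty. This makes the classes below closed under intersection.

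### 2.1 Graph-theoretic preliminaries

An *H-graph* $\mathcal H=(\mathcal V,\mathcal L)$ is given by a nonempty family $\mathcal L$ of subsets of $\mathcal V$, its hyperlinks. It is *simple* if no hyperlink contains another. A *face* is a subset of a hyperlink, and $\mathcal H_1\preceq\mathcal H_2$ means that all faces of $\mathcal H_1$ are faces of $\mathcal H_2$. The hyperlinks of the intersection $\mathcal H_1\sqcap\mathcal H_2$ are the sets $J_1\cap J_2$ with $J_1\in\mathcal L_1$ and $J_2\in\mathcal L_2$. Its faces are therefore the common faces of $\mathcal H_1$ and $\mathcal H_2$.

A *forward directed hypergraph* (*FDH-graph*) $\mathcal F=(\mathcal V,\mathcal D)$ has hyperlinks $(i,J)$ with $J\subseteq\mathcal V\setminus\{i\}$, at least one for each $i$. The head sets $J$ with $(i,J)\in\mathcal D$ form an H-graph $\mathcal F[i]$ on $\mathcal V\setminus\{i\}$. Order and intersection of FDH-graphs are defined through these H-graphs, separately for each $i$.

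### 2.2 Separable functions

Let $Z$ be a finite-dimensional real normed space; we take $Z=\mathbb R$ unless stated otherwise. A function $h:\mathcal X\to Z$ is *$\mathcal H$-separable* if it has the form $h(x)=\sum_{J\in\mathcal L}h_J(x_J)$. We write
$$\|f\|_\infty=\max_{x\in\mathcal X}\|f(x)\|,\qquad d_{\mathcal H}(f)=\min\{\|f-h\|_\infty:\ h\text{ is }\mathcal H\text{-separable}\}.$$
The map $d_{\mathcal H}$ is a seminorm, and it depends only on the faces of $\mathcal H$. Set functions $\theta:2^{\mathcal V}\to\mathbb R$ are regarded as functions on $\{0,1\}^{\mathcal V}$, so that separability means $\theta(T)=\sum_{J}\theta_J(T\cap J)$.

### 2.3 Game-theoretic preliminaries

A game $u$ is a family of utilities $u_i:\mathcal X\to\mathbb R$. It is *$\mathcal F$-separable* if each $u_i$ is a sum of functions of $(x_i,x_J)$, for $(i,J)\in\mathcal D$, and of a function of $x_{-i}$. It is a *potential game* if there is a function $\phi$ such that each $u_i-\phi$ is independent of $x_i$. We measure games by the maximum pairwise difference [4],
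$$\|u\|=\max_i\ \max_{x,y:\,x_{-i}=y_{-i}}|u_i(x)-u_i(y)|.$$
Like separability, this seminorm is invariant under strategic equivalence. We let $d_{\mathcal F}(u)$ be the minimum of $\|u-v\|$ over $\mathcal F$-separable games $v$.

## 3 Approximate separability and its instability

In this section we define the approximate counterpart of the minimal H-graph and then construct functions for which it is a very poor model. Until Section 6, $n=|\mathcal V|$.

### 3.1 Approximate minimal H-graphs

**Definition 1.** For $\varepsilon\ge0$, the *$\varepsilon$-minimal H-graph* $\mathcal H_f^\varepsilon$ of a function $f$ is the simple H-graph whose faces are the common faces of all $\mathcal H$ with $d_{\mathcal H}(f)\le\varepsilon$.

For $\varepsilon=0$ this is the minimal H-graph of [3, Proposition 1]. In general, it is the largest H-graph lying below every $\varepsilon$-accurate one. A lower bound on its error thus applies to every H-graph with that minimality property.

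**Definition 2.** $K_n$ is the least constant such that (1) holds for all finite action sets, all $f:\mathcal X\to\mathbb R$, and all finite nonempty families of H-graphs on $\mathcal V$. The constant $K_n(q)$ is defined in the same way under the restriction $|\mathcal A_i|\le q$.

Equivalently, $K_n$ is the least constant such that $d_{\mathcal H_f^\varepsilon}(f)\le K_n\varepsilon$ always holds. Both constants are nondecreasing in $n$, because one can add a node that has a single action and lies in no hyperlink.

**Remark 1.** For nonempty $S\subseteq\mathcal V$, let $\mathcal H^S$ have hyperlinks $\mathcal V\setminus\{i\}$, $i\in S$. Then $S$ is not a face of $\mathcal H$ if and only if $\mathcal H\preceq\mathcal H^S$. Hence $\mathcal H^\varepsilon_f$ omits $S$ exactly when $d_{\mathcal H^S}(f)\le\varepsilon$. In other words, it discards the interactions that can be removed individually at cost at most $\varepsilon$.

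**Example 1.** Let $f(x)=x_1+\dots+x_n$ on $\{-1,1\}^n$. Each variable can be removed at cost $1$, so the only face of $\mathcal H^1_f$ is the empty set. The distance of $f$ from the constants is $n$. Here the errors add up.

### 3.2 Signed codes

The difficulty in bounding $d_{\mathcal H}$ from below is that all separable functions have to be ruled out. The following device reduces this task to computing one value of a set function. For profiles $x,a$, put $\operatorname{Agr}(x,a)=\{i:x_i=a_i\}$.

**Definition 3.** A *signed code* for $\mathcal H$ is a nonempty set $\mathcal C\subseteq\mathcal X$ with nonzero real weights $\mu(a)$, $a\in\mathcal C$, such that

- (C1) $\sum_{a\in\mathcal C}\mu(a)h(a)=0$ for every $\mathcal H$-separable $h$;
- (C2) $\operatorname{Agr}(a,a')$ is a face of $\mathcal H$ for all distinct $a,a'$ in $\mathcal C$.

With $\sigma(a)$ the sign of $\mu(a)$, the *lift* of a set function $\theta$ is
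$$\widehat\theta(x)=\sum_{a\in\mathcal C}\sigma(a)\,\theta(\operatorname{Agr}(x,a)).$$

**Lemma 1.** *Fix a signed code for $\mathcal H$.*

*(i) If $\theta$ is $\mathcal H'$-separable for some H-graph $\mathcal H'$, then so is $\widehat\theta$.*

*(ii) If $S$ is not a face of $\mathcal H$, then for each $x$ at most one $a\in\mathcal C$ satisfies $S\subseteq\operatorname{Agr}(x,a)$.*

*(iii) For each $\mathcal H$-separable $h$, some $a\in\mathcal C$ satisfies $\sigma(a)h(a)\le0$.*

*(iv) If $\theta$ vanishes on the faces of $\mathcal H$, then $\widehat\theta(a)=\sigma(a)\theta(\mathcal V)$ for $a\in\mathcal C$, and $d_{\mathcal H}(\widehat\theta)\ge\theta(\mathcal V)$.*

*Proof.* The set $\operatorname{Agr}(x,a)\cap J$ depends on $x$ only through $x_J$, which gives (i). Two codewords as in (ii) would agree on $S$, contrary to (C2). Statement (iii) follows from $\sum_a|\mu(a)|\sigma(a)h(a)=0$. In (iv), condition (C2) leaves only the term of $a$ itself in $\widehat\theta(a)$. At the codeword given by (iii) we then have $\sigma(a)(\widehat\theta(a)-h(a))\ge\theta(\mathcal V)$. ∎

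**Lemma 2.** *If $\mathcal V$ is not a face of $\mathcal H=(\mathcal V,\mathcal L)$, then $\mathcal H$ has a signed code over suitable action sets of size at most $2^{|\mathcal L|}$.*

*Proof.* Let $\mathcal A_i=\{0,1\}^{\{J\in\mathcal L:\,i\notin J\}}$. For $\omega\in\{0,1\}^{\mathcal L}$, define the profile $a(\omega)$ by $a(\omega)_i=(\omega_J)_{J\not\ni i}$, and give it the weight $(-1)^{\sum_J\omega_J}$.

If $\omega_J\ne\omega'_J$, then $a(\omega)$ and $a(\omega')$ differ at every node outside $J$. So the two profiles are distinct and their agreement set lies in $J$. This is (C2).

Flipping $\omega_J$ reverses the weight and leaves $a(\omega)_J$ unchanged. The weights therefore annihilate every function of $x_J$. This is (C1). ∎

### 3.3 The construction

Fix $m\ge1$ and put $k=2m$ and $b=3m$. We truncate the binomial expansion of $(1-2)^t$, setting
$$p(t)=\sum_{s=0}^k(-2)^s\binom ts,\qquad e(t)=p(t)-(-1)^t,\qquad\lambda=p(b).$$

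**Lemma 3.** *For integers $0\le t\le b$,*
$$0\le e(t)\le2^{k+1}\binom t{k+1},\qquad |p(t)|\le\lambda\,2^{-\min\{m,\,b-t\}}.\tag{2}$$
*Moreover, $\lambda\ge2^m$ and $\lambda\ge3^b/(3b)$.*

*Proof.* For $t\le k$ we have $p(t)=(-1)^t$. Since $k$ is even, Pascal's rule gives
$$p(t)+p(t-1)=e(t)+e(t-1)=B_t,\qquad B_t=2^{k+1}\binom{t-1}k,\qquad t\ge1.$$
The sequence $B_t$ is nondecreasing and $e(0)=0$, so $0\le e(t)\le B_t$ by induction. This gives the first part of (2).

Next, we claim that $0<p(t-1)\le B_t/3$ for $k<t\le b$. For $t=k+1$ this reads $0<1\le2^{k+1}/3$. If it holds for some $t<b$, then $0<p(t)<B_t\le B_{t+1}/3$, because $B_{t+1}/B_t=t/(t-k)\ge3$. The claim follows, and it yields
$$p(t)\ge\tfrac23B_t\ge2p(t-1),\qquad k<t\le b.$$
As $p(k)=1$, we obtain the second part of (2) and $\lambda\ge2^m$.

Finally, $2^k\binom bk$ is the largest of the $b+1$ terms of $3^b=\sum_s2^s\binom bs$. Hence
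$$\lambda\ge\tfrac23B_b=\tfrac49\,2^k\binom bk\ge\frac{4\cdot3^b}{9(b+1)}\ge\frac{3^b}{3b},$$
where the last step uses $b\ge3$. ∎

We can now state our first main result.

**Theorem 1.** *Let $m\ge1$, $r\ge2$, $b=3m$, and $n=rb$. There are finite action sets, a function $f:\mathcal X\to\mathbb R$, and H-graphs $\mathcal H_1,\dots,\mathcal H_r$ with intersection $\mathcal H$, such that:*

*(i) $d_{\mathcal H_j}(f)\le2\,(3b)^r\,3^{\,b-n}$ for every $j$;*

*(ii) for every $\mathcal H$-separable $h$ there is a profile $a$ with $|f(a)|=1$ and $f(a)h(a)\le0$, so that $d_{\mathcal H}(f)\ge1$;*

*(iii) if $r\ge20$, then $\|f\|_\infty=1$, so that zero is a best $\mathcal H$-separable approximation of $f$.*

*Proof.* Partition $\mathcal V$ into blocks $\mathcal V_1,\dots,\mathcal V_r$ of size $b$, and for $T\subseteq\mathcal V$ write $t_j=|T\cap\mathcal V_j|$. Let the hyperlinks of $\mathcal H_j$ be the sets $S\cup(\mathcal V\setminus\mathcal V_j)$ with $S\subseteq\mathcal V_j$ and $|S|=k$. Then $T$ is a face of $\mathcal H$ exactly when $t_j\le k$ for all $j$. Take a signed code for $\mathcal H$ from Lemma 2, and define
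$$\theta(T)=\prod_{j=1}^rp(t_j)-(-1)^{|T|},\qquad f=\frac{\widehat\theta}{\theta(\mathcal V)}.$$
The set function $\theta$ vanishes on the faces of $\mathcal H$, and $\theta(\mathcal V)\ge\lambda^r-1\ge\lambda^r/2$. Thus $f=\sigma$ on the code, and (ii) follows from Lemma 1(iii).

To prove (i), let $\gamma_j(T)=e(t_j)(-1)^{|T|-t_j}$. Then
$$\theta(T)-\gamma_j(T)=p(t_j)\Big(\prod_{l\ne j}p(t_l)-(-1)^{|T|-t_j}\Big).$$
The bracket depends only on $T\setminus\mathcal V_j$, while
$$p(t_j)=\sum_{S\subseteq\mathcal V_j,\ |S|\le k}(-2)^{|S|}\,\mathbf 1\{S\subseteq T\}.$$
So $\theta-\gamma_j$ is $\mathcal H_j$-separable, and by Lemma 1(i) so is $\widehat\theta-\widehat\gamma_j$. No $(k+1)$-subset of $\mathcal V_j$ is a face of $\mathcal H$. Hence (2) and Lemma 1(ii) give, for every $x$,
$$|\widehat\gamma_j(x)|\le2^{k+1}\sum_{a\in\mathcal C}\binom{|\operatorname{Agr}(x,a)\cap\mathcal V_j|}{k+1}\le2^{k+1}\binom b{k+1}\le3^b.$$
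Therefore $d_{\mathcal H_j}(f)\le2\cdot3^b/\lambda^r$, and Lemma 3 gives (i).

For (iii), it remains to bound $\widehat\theta(x)$ for $x\notin\mathcal C$. Put $\ell(T)=\sum_j\min\{m,b-t_j\}$. By Lemma 3,
$$|\theta(T)|\le\lambda^r\big(2^{-\ell(T)}+2^{-rm}\big).$$
A codeword contributes to $\widehat\theta(x)$ only if its agreement set with $x$ contains $k+1$ nodes of some block. By Lemma 1(ii), at most $r2^b$ codewords do so. All their agreement sets have $\ell\ge1$, since $x\notin\mathcal C$.

If $T,T'$ are the agreement sets of $x$ with two distinct codewords, then $T\cap T'$ is a face of $\mathcal H$. It follows that $(b-t_j)+(b-t'_j)\ge m$ for every $j$, whence $\ell(T)+\ell(T')\ge rm$. So at most one codeword has $\ell<rm/2$. For $r\ge20$ we get
$$|\widehat\theta(x)|\le\lambda^r\Big(\tfrac12+2r\,2^{3m-rm/2}\Big)\le\lambda^r\Big(\tfrac12+2r\,2^{3-r/2}\Big)\le\tfrac{13}{16}\lambda^r\le\lambda^r-1\le\theta(\mathcal V).$$
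This proves (iii). ∎

For fixed $r$, the error in Theorem 1 is multiplied by at least $3^{(1-1/r)n}$, up to a polynomial factor. Letting $r$ grow gives the following.

**Corollary 1.** *For all large $n$ there are finite action sets, a function $f$ of $n$ variables with $\|f\|_\infty=1$, and $r\le\sqrt n$ H-graphs, such that Theorem 1(ii) holds and*
$$d_{\mathcal H_j}(f)\le\varepsilon_n:=3^{-n}e^{3\sqrt{n\ln n}},\qquad j=1,\dots,r.$$
*In particular, $K_n\ge3^ne^{-3\sqrt{n\ln n}}$.*

*Proof.* Take $m=\lceil\sqrt{n\ln n}/6\rceil$, $b=3m$, and $r=\lfloor n/b\rfloor$. For large $n$ we have $20\le r\le\sqrt n$. Apply Theorem 1 on $rb>n-b$ nodes, and give the remaining nodes a single action. Each $d_{\mathcal H_j}(f)$ is at most $3^{-n}\cdot2(3b)^{n/b}3^{2b}$, and
$$\ln\big(2(3b)^{n/b}3^{2b}\big)=(1+\ln3+o(1))\sqrt{n\ln n}.$$
Since $1+\ln3<3$, the result follows. ∎

## 4 On the optimality of the construction

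We now show that the base $3$ in Corollary 1 cannot be increased, and that a correction of order at least $\sqrt n$ in the exponent is unavoidable. We then consider action sets of bounded size.

### 4.1 The upper bound

In this subsection, functions take values in any finite-dimensional normed space $Z$. Let $\mathcal H=\mathcal H_1\sqcap\dots\sqcap\mathcal H_r$, and let $\mathcal N$ be the family of sets that are not faces of $\mathcal H$. It is closed under taking supersets. Put
$$\alpha(R)=2^{-|R|}\,|\{T\subseteq R:\ T\in\mathcal N\}|.$$

Fix a profile $o$. Define $(P_if)(x)=f(o_i,x_{-i})$ and $\Delta_i=I-P_i$. The operators $P_i$ are commuting contractions. We write $P_S$ and $\Delta_S$ for the products over $i\in S$, and set
$$\Psi_R=2^{-|R|}\Delta_RP_{\mathcal V\setminus R}.$$
Expanding $I=\prod_i(\Delta_i+P_i)$ gives the anchored decomposition
$$f=\sum_{R\subseteq\mathcal V}2^{|R|}\Psi_Rf=3^n\,\mathbb E[\Psi_Rf].\tag{3}$$
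In the expectation, $R$ contains each node independently with probability $2/3$.

**Lemma 4.** *Suppose that $d_{\mathcal H_j}(f)\le\varepsilon$ for all $j$.*

*(i) $d_{\mathcal H}(\Psi_Rf)\le\alpha(R)\,\varepsilon$ for every $R\subseteq\mathcal V$.*

*(ii) If $S\in\mathcal N$ and $Q\subseteq\mathcal V\setminus S$, then the average of $\Psi_Rf$ over $S\subseteq R\subseteq S\cup Q$ has uniform norm at most $2^{-|Q|}\varepsilon$.*

*Proof.* A set $S\in\mathcal N$ fails to be a face of some $\mathcal H_j$. Every hyperlink of that $\mathcal H_j$ misses a node of $S$, so $\Delta_S$ annihilates the $\mathcal H_j$-separable functions. Subtracting a best one from $f$, we obtain $g_S$ with
$$\Delta_Sf=\Delta_Sg_S,\qquad\|g_S\|_\infty\le\varepsilon.\tag{4}$$

For (i), write $\Psi_R=2^{-|R|}\sum_{T\subseteq R}(-1)^{|R\setminus T|}P_{\mathcal V\setminus T}$. Any function $P_{\mathcal V\setminus T}\,g$ depends only on $x_T$, so it is $\mathcal H$-separable when $T\notin\mathcal N$. If $R\notin\mathcal N$, this covers all terms. If $R\in\mathcal N$, replace $f$ by $g_R$ and bound each term with $T\in\mathcal N$ by $2^{-|R|}\varepsilon$.

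For (ii), note that $P_i+\Delta_i/2=(I+P_i)/2$. The sum of the functions being averaged is therefore
$$P_{\mathcal V\setminus(S\cup Q)}\Big(\prod_{i\in Q}\frac{I+P_i}2\Big)\,2^{-|S|}\Delta_Sg_S,$$
whose uniform norm is at most $\varepsilon$. ∎

Part (i) and (3) give $K_n\le3^n$. To do better, we group the sets $R$ into large subcubes contained in $\mathcal N$, where part (ii) applies, and show that the sets left over contribute little. We use two known results.

**Talagrand's inequality** [13, Theorem 2.3.4 and (2.3.7), with $p=1/4$ and $p_1=1/2$, applied to complements]. Let $\mathcal T$ be a nonempty family of subsets of a finite set $R$. Let $Y$ contain each element of $R$ independently with probability $3/4$, and put $\delta(Y)=\min_{T\in\mathcal T}|T\setminus Y|$. Then $\mathbb E[3^{\delta(Y)}]\le2^{|R|}/|\mathcal T|$.

**Håstad's switching lemma** [14], in the form of [15, Section 4.4]. Let $\Phi$ be a DNF of width at most $w$. Independently for each variable, leave it free with probability $\rho\le1/5$, and otherwise fix it to a uniform bit. The probability that the restricted function has decision tree depth at least $t$ is at most $(5\rho w)^t$.

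**Theorem 2.** *For all finite action sets, every $f:\mathcal X\to Z$, and all H-graphs $\mathcal H_1,\dots,\mathcal H_r$ on $n$ nodes,*
$$d_{\mathcal H_1\sqcap\dots\sqcap\mathcal H_r}(f)\le8\cdot3^n\,2^{-\sqrt n/12}\,\max_jd_{\mathcal H_j}(f).$$

*Proof.* Let $\varepsilon=\max_jd_{\mathcal H_j}(f)$. For $n<144$ the bound $3^n\varepsilon$ suffices. Otherwise, put $w=\lfloor\sqrt n/12\rfloor\ge1$.

We generate the set $R$ of (3) in stages. Independently, put each node in $Y$ with probability $1/2$, in $W$ with probability $1/3$, and in neither with probability $1/6$. Let $R'$ be a uniform subset of $W$, and let $R=Y\cup R'$. Then $R$ has the required law. Given $R$, the set $Y$ contains each element of $R$ independently with probability $3/4$.

Given $Y$ and $W$, let $\Phi(R')=1$ if some $B\subseteq R'$ with $|B|\le w$ satisfies $Y\cup B\in\mathcal N$, and let $\Phi(R')=0$ otherwise. This is a DNF of width at most $w$ in variables indexed by $W$. If $\Phi(R')=1$, then $R\in\mathcal N$. If $\Phi(R')=0$, then every $T\in\mathcal N$ contained in $R$ satisfies $|T\setminus Y|>w$.

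Condition on a set $R$ with $\alpha(R)>0$, and apply Talagrand's inequality to $\{T\in\mathcal N:T\subseteq R\}$. By Markov's inequality, the conditional probability that $\Phi(R')=0$ is at most $3^{-w}/\alpha(R)$. Hence
$$\mathbb E\big[\alpha(R)\,\mathbf 1\{\Phi(R')=0\}\big]\le3^{-w}.\tag{5}$$

We now draw $R'$ in two steps. First apply a random restriction to $W$ with $\rho=1/(10w)$, leaving a free set $W^*$. Then choose the free bits uniformly. Let $G$ be the event that $|W^*|\ge2w$ and the restriction of $\Phi$ has a decision tree of depth less than $w$. This event is determined before the free bits are chosen.

By the switching lemma, the second condition fails with probability at most $2^{-w}$. The size $|W^*|$ is binomial with parameters $n\ge144w^2$ and $1/(30w)$, so
$$\mathbb P(|W^*|<2w)\le4^w\,\mathbb E\big[2^{-|W^*|}\big]=4^w\Big(1-\frac1{60w}\Big)^n\le\big(4e^{-12/5}\big)^w\le2^{-w}.$$
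Thus $\mathbb P(G^c)\le2\cdot2^{-w}$.

Split $\mathbb E[\Psi_Rf]$ over three events and estimate each part in the seminorm $d_{\mathcal H}$.

- The part on $G^c$ contributes at most $2\cdot2^{-w}\varepsilon$, by Lemma 4(i).
- The part on $G\cap\{\Phi(R')=0\}$ contributes at most $3^{-w}\varepsilon$, by Lemma 4(i) and (5).
- On $G\cap\{\Phi(R')=1\}$, condition on $Y$, $W$, the restriction, and the leaf reached in a fixed decision tree of depth less than $w$. Then $R$ is uniform on an interval $S\subseteq R\subseteq S\cup Q$ with $|Q|\ge w$. The leaf has value $1$, so $S\in\mathcal N$. By Lemma 4(ii), this part contributes at most $2^{-w}\varepsilon$.

By (3), $d_{\mathcal H}(f)\le4\cdot3^n2^{-w}\varepsilon$. The claim follows from $w>\sqrt n/12-1$. ∎

Combining Corollary 1 and Theorem 2 gives the asymptotics announced in the introduction.

**Corollary 2.** *As $n\to\infty$, $\ \ln K_n=n\ln3-n^{1/2+o(1)}$.*

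### 4.2 Bounded action sets

The code of Lemma 2 has very large action sets. The next result shows that action sets of unbounded size are needed to attain the rate $3$, but not to approach it.

**Proposition 1.** *For $q\ge2$, the limit $\kappa(q)=\lim_nK_n(q)^{1/n}$ exists and satisfies $\kappa(q)\le3-2/q$. Moreover, $\kappa(q)\to3$ as $q\to\infty$.*

*Proof.* For the upper bound, let $P_i$ average over $x_i$ instead of fixing it. Then $\Delta_i$ has norm at most $2-2/q$, and (3) and (4) remain valid. The terms of (3) with $R\notin\mathcal N$ are $\mathcal H$-separable. Each other term has norm at most $(2-2/q)^{|R|}\varepsilon$. Summing gives $K_n(q)\le(3-2/q)^n$.

Next we show that $K_{n+n'}(q)\ge K_n(q)K_{n'}(q)$. For H-graphs $\mathcal H,\mathcal H'$ on disjoint sets $\mathcal V,\mathcal V'$, let $\mathcal H\vee\mathcal H'$ have hyperlinks $J\cup\mathcal V'$, $J\in\mathcal L$, and $\mathcal V\cup J'$, $J'\in\mathcal L'$. Then
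$$d_{\mathcal H\vee\mathcal H'}(f\otimes f')=d_{\mathcal H}(f)\,d_{\mathcal H'}(f').\tag{6}$$
Indeed, if $h,h'$ are best approximants, then $f\otimes f'-(f-h)\otimes(f'-h')$ is $\mathcal H\vee\mathcal H'$-separable, which proves "$\le$". By linear programming duality, $d_{\mathcal H}(f)=\sum_x\nu(x)f(x)$ for some $\nu$ of $\ell_1$-norm at most $1$ that annihilates the $\mathcal H$-separable functions. Choose $\nu'$ likewise. The product $\nu\otimes\nu'$ annihilates the $\mathcal H\vee\mathcal H'$-separable functions, which proves "$\ge$".

For $S\subseteq\mathcal V$ and $S'\subseteq\mathcal V'$, the set $S\cup S'$ is a non-face of $\mathcal H\vee\mathcal H'$ exactly when both $S$ and $S'$ are non-faces. So the intersection of all $\mathcal H_j\vee\mathcal H'_l$ has the same faces as $(\sqcap_j\mathcal H_j)\vee(\sqcap_l\mathcal H'_l)$. With (6), this proves supermultiplicativity.

Since $K_n(q)\ge1$, Fekete's lemma shows that the limit exists and equals $\sup_nK_n(q)^{1/n}$. It is nondecreasing in $q$, and $\sup_q\kappa(q)=\sup_nK_n^{1/n}\ge3$ by Corollary 1. ∎

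**Remark 2.** The choice of norm matters. When the $P_i$ are averages, the operators $\Delta_RP_{\mathcal V\setminus R}$ are mutually orthogonal projections. Their ranges, as $R$ runs over the faces of $\mathcal H$, span the $\mathcal H$-separable functions. In the Euclidean norm, the factor in (1) can therefore be replaced by $\sqrt r$. The uniform norm is the one that controls incentives at every profile.

## 5 The intersection of two H-graphs

For $r=2$, Theorem 1 gives the exponential rate $\sqrt3$. Here we raise it to $2$ by a different construction. It needs a code in which few codewords are close to any one profile. We obtain one by the standard method of random choice and expurgation.

**Lemma 5.** *Let $1\le k\le n$, and let the hyperlinks of $\mathcal H$ be all $(k-1)$-subsets of $\mathcal V$. For large $q$, there is a signed code $\mathcal C\subseteq\{1,\dots,q\}^n$ for $\mathcal H$ such that every profile agrees in $k$ or more places with at most $n$ codewords.*

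*Proof.* Put $M=\binom n{k-1}$. The $\mathcal H$-separable functions form a space of dimension at most $Mq^{k-1}$. Draw $N=2Mq^{k-1}$ independent uniform profiles. Call two profiles close if they agree in at least $k$ places. A given draw is close to a fixed profile with probability at most $2^nq^{-k}$.

The probability that some profile is close to $n+1$ draws is at most
$$q^n\big(N2^nq^{-k}\big)^{n+1}=(2^{n+1}M)^{n+1}/q.$$
The expected number of close pairs of draws is at most $N\cdot2^{n+1}M/q$. For large $q$, there is thus an outcome with no profile close to $n+1$ draws and with fewer than $N/2$ close pairs.

Delete one draw from each close pair. More than $Mq^{k-1}$ distinct profiles remain, and they satisfy (C2). The evaluations at these profiles are linearly dependent on the $\mathcal H$-separable functions. Take a nonzero dependence as $\mu$ and its support as $\mathcal C$. ∎

**Theorem 3.** *Let $n=2k\ge2$.*

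*(i) There are finite action sets, a function $f$, and two H-graphs with $d_{\mathcal H_1}(f)\le1$, $d_{\mathcal H_2}(f)\le1$, and*
$$d_{\mathcal H_1\sqcap\mathcal H_2}(f)\ge\frac1{n(k+1)}\binom nk\ge\frac{2^n}{\sqrt2\,n^{5/2}}.$$
*In this example, all faces of $\mathcal H_1$ that are not faces of $\mathcal H_2$ have the same size.*

*(ii) For every pair of H-graphs with the latter property and every $f$,*
$$d_{\mathcal H_1\sqcap\mathcal H_2}(f)\le\Big(1+2\binom nk\Big)\max\{d_{\mathcal H_1}(f),d_{\mathcal H_2}(f)\}.$$

*Proof.* (i) Consider vectors $(c_S)_{|S|=k}$ with entries in $[-1,1]$ such that
$$\sum_{S\subseteq T}c_S=0\qquad\text{whenever }|T|=k+1.\tag{7}$$
They form a nonempty polytope; let $c$ be a vertex. There are $\binom n{k+1}$ equations, so at least $\binom nk-\binom n{k+1}=\binom nk/(k+1)$ entries of $c$ equal $\pm1$.

Let the hyperlinks of $\mathcal H_1$ be all $(k-1)$-sets and the $k$-sets with $c_S>0$. Define $\mathcal H_2$ in the same way with $c_S<0$. The faces of $\mathcal H=\mathcal H_1\sqcap\mathcal H_2$ are the sets of size less than $k$. Put
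$$\theta_1(T)=\sum_{S\subseteq T}\max\{c_S,0\},\qquad\theta_2(T)=\sum_{S\subseteq T}\max\{-c_S,0\}.$$
Each $\theta_j$ is $\mathcal H_j$-separable and vanishes on the faces of $\mathcal H$.

The difference $\theta_1(T)-\theta_2(T)$ equals $c_T$ when $|T|=k$. It vanishes when $|T|>k$, because summing (7) over the $(k+1)$-subsets of $T$ counts each $S\subseteq T$ exactly $|T|-k$ times. Lifting with the code of Lemma 5 therefore gives $\|\widehat\theta_1-\widehat\theta_2\|_\infty\le n$.

The function $f=(\widehat\theta_1+\widehat\theta_2)/n$ is thus within $1$ of the $\mathcal H_j$-separable function $2\widehat\theta_j/n$, for $j=1,2$. By Lemma 1(iv), $d_{\mathcal H}(f)\ge\frac1n\sum_S|c_S|$, which gives the first inequality. The second follows from $\binom nk\ge2^n/\sqrt{2n}$ and $k+1\le n$.

(ii) Let $\varepsilon$ be the maximum in the statement, let $\mathcal H=\mathcal H_1\sqcap\mathcal H_2$, and let $h$ be a best $\mathcal H_1$-separable approximation of $f$. Then $d_{\mathcal H_j}(h)\le2\varepsilon$ for $j=1,2$.

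In the decomposition (3) of $h$, only faces $R$ of $\mathcal H_1$ give nonzero terms. Those that are also faces of $\mathcal H_2$ give $\mathcal H$-separable terms. The others all have the same size, so there are at most $\binom nk$ of them, and none has a proper subset in $\mathcal N$. By Lemma 4(i), each contributes at most $2\varepsilon$ to $d_{\mathcal H}(h)$. Finally, $d_{\mathcal H}(f)\le\varepsilon+d_{\mathcal H}(h)$. ∎

## 6 The minimal FDH-graph of an approximately separable game

We now return to games. Let $\Gamma_n$ be the least constant such that
$$d_{\mathcal F_1\sqcap\dots\sqcap\mathcal F_r}(u)\le\Gamma_n\max_jd_{\mathcal F_j}(u)$$
for all finite games with $n+1$ players and all finite nonempty families of FDH-graphs. As in Section 3.1, $\Gamma_n\varepsilon$ is the worst-case error of the intersection of all $\varepsilon$-accurate FDH-graphs of a game. The case $\varepsilon=0$ is [3, Theorem 1].

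**Theorem 4.** *(i) For every $n\ge1$, $\ K_n\le\Gamma_n\le8\cdot3^n2^{-\sqrt n/12}$.*

*(ii) For all large $n$, there are a finite potential game $u$ with $n+1$ players and utilities in $[-1,1]$, and $r\le\sqrt n$ FDH-graphs $\mathcal F_1,\dots,\mathcal F_r$, with the following properties.*

- *For each $j$, some $\mathcal F_j$-separable potential game is within $2\cdot3^{-n}e^{3\sqrt{n\ln n}}$ of $u$.*
- *Every game $v$ separable with respect to $\mathcal F_1\sqcap\dots\sqcap\mathcal F_r$ satisfies $\|u-v\|\ge1$. Moreover, against some profile of her opponents, some player has a best response in $v$ that is suboptimal by $1$ in $u$.*

*Proof.* Let the player set be $\{0\}\cup\mathcal V$, with $|\mathcal V|=n$.

(i) Let $Z_i$ be $\mathbb R^{\mathcal A_i}$ modulo the constant vectors, with the norm $\max z-\min z$. Let $\bar u_i(x_{-i})\in Z_i$ be the class of $u_i(\cdot,x_{-i})$. A game is $\mathcal F$-separable exactly when each $\bar u_i$ is $\mathcal F[i]$-separable, and $\|u\|=\max_i\|\bar u_i\|_\infty$. Since the utilities can be approximated independently of one another,
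$$d_{\mathcal F}(u)=\max_id_{\mathcal F[i]}(\bar u_i).$$
Each $\bar u_i$ is a function of $n$ variables, so Theorem 2 gives the upper bound.

For the lower bound, given $f:\mathcal X\to\mathbb R$, take $\mathcal A_0=\{0,1\}$, $u_0(x_0,x)=x_0f(x)$, and $u_i=0$ for $i\in\mathcal V$. Then $d_{\mathcal F}(u)=d_{\mathcal F[0]}(f)$, and $\mathcal F[0]$ can be any H-graph on $\mathcal V$.

(ii) Take $f$ and $\mathcal H_j=(\mathcal V,\mathcal L_j)$ from Corollary 1, and let $\mathcal A_0=\{0,1\}$. For $g:\mathcal X\to\mathbb R$, let $u^g$ be the potential game in which every utility equals $x_0g(x)$. Set $u=u^f$. Give $\mathcal F_j$ the following hyperlinks:

- $(0,J)$ for $J\in\mathcal L_j$;
- $(i,\{0\}\cup(J\setminus\{i\}))$ for $i\in J\in\mathcal L_j$;
- $(i,\emptyset)$ for $i\in\mathcal V$.

If $h_j$ is a best $\mathcal H_j$-separable approximation of $f$, then $u^{h_j}$ is $\mathcal F_j$-separable, and $\|u-u^{h_j}\|\le2\|f-h_j\|_\infty\le2\varepsilon_n$.

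Now let $v$ be separable with respect to the intersection of the $\mathcal F_j$. Then $h(x)=v_0(1,x)-v_0(0,x)$ is separable with respect to $\mathcal H_1\sqcap\dots\sqcap\mathcal H_r$. By Theorem 1(ii), there is a profile $a$ with $|f(a)|=1$ and $f(a)h(a)\le0$. Hence $\|u-v\|\ge|f(a)-h(a)|\ge1$. Against $a$, one action of player $0$ is worse than the other by $1$ in $u$, and that action is a best response in $v$. ∎

## 7 Conclusion

The minimality theorem of [3] extends to uniform approximation at the price of a factor $3^{n-o(n)}$. Over arbitrary finite action sets this price cannot be lowered, even for potential games. Interactions that are negligible one at a time may thus be essential together, by a margin exponentially larger than their number.

Three quantities are not determined here. We place $n\ln3-\ln K_n$ between constant multiples of $\sqrt n$ and $\sqrt{n\ln n}$. For two arbitrary H-graphs, we place the exponential rate between $2$ and $3$. For action sets of size at most $q$, we do not know the exact value of $\kappa(q)$.
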